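# Khintchine–Kahane inequalities in Banach spaces for stationary determinantal point processes on $\mathbb Z$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\xi_n)$ be a stationary determinantal point process on $\mathbb Z$ with symbol $f:\mathbb T\to[0,1]$ and density $\sigma\in(0,1)$. We prove that the sums $\sum a_n(\xi_n-\sigma)$ satisfy Kahane's inequality in every Banach space: the $L^p$-norm is at most $C_f\,p$ times the $L^1$-norm. This includes the discrete sine process and all other indicator symbols. For some symbol, the exponent of $p$ cannot be lowered. We also prove that $(\xi_n-\sigma)$ is equivalent to the Rademacher sequence in every Banach space if and only if $f$ is not an indicator function.

## 1. Introduction

Fix a Borel function $f$ from the circle $\mathbb T=\mathbb R/\mathbb Z$ to $[0,1]$, whose mean $\sigma$ for the Haar probability measure $\mathfrak m$ lies in $(0,1)$. The stationary determinantal point process with symbol $f$ (see Lyons and Steif [12]) is the $\{0,1\}$-valued random field $(\xi_n)_{n\in\mathbb Z}$ such that
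$$\mathbb E(\xi_{n_1}\cdots\xi_{n_k})=\det\big(\widehat f(n_i-n_j)\big)_{i,j\le k}$$
for distinct $n_1,\dots,n_k$. Constant symbols give Bernoulli sequences, and $\mathbb 1_{[-1/4,1/4]}$ gives the discrete sine process. For a finitely supported sequence $a=(a_n)$ in a Banach space $B$, put
$$S_a=\sum_n a_n(\xi_n-\sigma),\qquad R_a=\sum_n a_n\varepsilon_n,$$
where the $\varepsilon_n$ are independent random signs. We write $\|S_a\|_p=(\mathbb E\|S_a\|^p)^{1/p}$.

Fan, Fan and Qiu [7] studied scalar coefficients. For real $a$ they proved
$$\mathbb E\,e^{S_a}\le \exp\Big(\sum_n a_n^2\Big).\tag{1.1}$$
They showed that $(\xi_n-\sigma)$ is a Riesz system exactly when $c_f:=(\int f(1-f)\,d\mathfrak m)^{1/2}$ is positive, that is, when $f$ is not an indicator function. In that case they deduced a Khintchine inequality. This leaves out vector coefficients, on which Kahane's theory of random series [9] rests, and it leaves out the indicator symbols.

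For $f=\mathbb 1_E$ and real $a$, the variance is
$$\mathbb E S_a^2=\int_{\mathbb T}|\widehat a|^2\psi\,d\mathfrak m,\qquad \psi(t)=\mathfrak m\big(E\setminus(E+t)\big).\tag{1.2}$$
It does not control $\sum a_n^2$, and it need not even control the largest coefficient. For the sine process, $a_n=\log_+(L/(1+|n|))$ has maximum $\log L$, while $\|S_a\|_2=O(\sqrt{\log L})$.

Our main result (Theorem 3.1) is that Kahane's inequality holds nevertheless. For **every** symbol $f$ as above there is a constant $C_f$ such that
$$\|S_a\|_p\le C_f\,p\,\|S_a\|_1\qquad(p\ge1)\tag{1.3}$$
in **every** Banach space. In contrast with the Rademacher case, $p$ cannot in general be replaced by $\sqrt p$. For a suitable indicator symbol, the best scalar constant is at least $cp/\log^2p$ along a sequence $p\to\infty$ (Proposition 3.4).

When $f$ is not an indicator function we prove more (Theorem 2.1):
$$c\,c_f^4\,\|R_a\|_1\le\|S_a\|_1\le\|S_a\|_p\le C\sqrt p\,\|R_a\|_1,$$
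with absolute constants $c,C$. So for these symbols a determinantal series converges almost surely if and only if the corresponding Rademacher series does (Corollary 2.3).

Among earlier results, the inequalities of Pemantle and Peres [15] cover Lipschitz functionals, but on the scale of the number of points. Those of Breuer and Duits [4] and of Bardenet, Ghosh, Simon-Onfroy and Tran [1] use the true variance. They involve the supremum of the test function, and they concern scalar or finite-dimensional statistics. Note also that a bounded orthonormal system satisfying an estimate like (1.1) need not behave like the Rademacher sequence: Bourgain and Lewko [3] constructed one that is not Sidon.

The lower bound of Theorem 2.1 combines Eldan's stochastic localization [6] with the theorem of Bednorz and Latała [2]. The proof of (1.3) has two steps.

In Section 4 we rotate two copies of the process in the exterior algebra. This is inspired by Fernique's proof of Gaussian integrability [8]; the rotation itself is the one used to define fermionic convolution [5, 13]. It reduces (1.3) to a bound on long jumps of a single point.

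In Section 5 we use stationarity to bound these jumps. We construct changes of measure that move a small fraction of a point to a prescribed site. We control them by De Giorgi's iteration, and conclude by the second moment method of multiplicative chaos [10].

## 2. Comparison with the Rademacher sequence

In this section $c$ and $C$ are positive absolute constants.

**Theorem 2.1.** *For every symbol $f$, every Banach space $B$, every finitely supported $a:\mathbb Z\to B$ and every $p\ge1$,*
$$c\,c_f^4\,\|R_a\|_1\le\|S_a\|_1\le\|S_a\|_p\le C\sqrt p\,\|R_a\|_1 .$$
*If $f$ is an indicator function, then $\inf_a\|S_a\|_1/\|R_a\|_1=0$, already for $B=\mathbb R$.*

We will use the following known consequence of two theorems on suprema of processes.

**Lemma 2.2.** *Let $V$ be finite and let $Y$ be a random vector in $\mathbb R^V$. Assume that $|Y_i|\le M$ for all $i$, and that $\mathbb Ee^{\langle b,Y\rangle}\le e^{M^2\sum b_i^2}$ for all $b\in\mathbb R^V$. Then $\|\sum a_iY_i\|_p\le CM\sqrt p\,\|R_a\|_1$.*

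*Proof.* Let $T=\{(\varphi(a_i))_{i}:\varphi\in B^*,\ \|\varphi\|\le1\}$, and let $Z$ be a standard Gaussian vector. By [2, Theorem 1.1], $T\subset T_1+T_2$, where both $\sup_{T_1}\sum|t_i|$ and $\mathbb E\sup_{T_2}\langle t,Z\rangle$ are at most $C\|R_a\|_1$. Talagrand's comparison theorem for sub-Gaussian processes [16, Chapter 2] gives
$$\Big\|\sup_{s,t\in T_2}\langle s-t,Y\rangle\Big\|_p\le CM\sqrt p\;\mathbb E\sup_{t\in T_2}\langle t,Z\rangle .$$
Since $0\in T$, we have $T\subset(T_1-T_1)+(T_2-T_2)$, and the lemma follows. ∎

*Proof of Theorem 2.1.* The upper bound follows from (1.1) and Lemma 2.2. If $f$ is an indicator function, then $a=\mathbb 1_{[1,L]}$ has $\mathbb ES_a^2=o(L)$ by (1.2), which gives the last assertion.

Now assume $c_f>0$. Let $V$ be the support of $a$, let $\mu$ be the law of $(\xi_i)_{i\in V}$, and let $K$ be its kernel. For $h\in\mathbb R^V$, let $\mu_h$ be the probability measure proportional to $e^{\langle h,x\rangle}\mu(x)$. It is determinantal with Hermitian kernel
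$$K_h=e^{h/2}K\big(1+(e^h-1)K\big)^{-1}e^{h/2}.$$
Let $m(h)$ be its mean and $\Sigma_h=(K_h(i,i)\delta_{ij}-|K_h(i,j)|^2)$ its covariance matrix, which is the derivative of $m$.

If $\|h\|_\infty\le1/2$, then $\|K_h-K\|_{\rm op}\le C\|h\|_\infty$. So the rows of the symmetric matrix $\Sigma_h-\Sigma_0$ have $\ell^1$-norm at most $C\|h\|_\infty$. Moreover $\sum_n|\widehat f(n)|^2=\sigma-c_f^2$, so $\Sigma_0^{-1}$ is given by a Neumann series. Hence, on both $\ell^2$ and $\ell^\infty$,
$$\|\Sigma_h-\Sigma_0\|\le C\|h\|_\infty,\qquad\|\Sigma_0^{-1}\|\le c_f^{-2}.\tag{2.1}$$

Fix $0<\theta\le1/4$. Let $\beta_i$, $i\in V$, be independent Brownian motions, each stopped at the first time $T_i$ at which $|\beta_i|=\theta$ or $t=\theta^2$. Solve
$$dh_i=d\beta_i+\big(m(h)_i-\tfrac12\big)\mathbb 1_{t<T_i}\,dt,\qquad h(0)=0.$$
Then $\|h\|_\infty\le2\theta$ at all times. Since $x_i^2=x_i$ on $\{0,1\}^V$, Itô's formula gives $d\mu_h(x)=\mu_h(x)\langle x-m(h),d\beta\rangle$. Thus $\mu_h$ is a martingale and $dm(h)=\Sigma_h\,d\beta$. At time $\theta^2$ we obtain
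$$m(h)-m(0)=\Sigma_0\beta+Y,\qquad Y=\int(\Sigma_h-\Sigma_0)\,d\beta .$$

By (2.1), the quadratic variation of $\langle b,Y\rangle$ is at most $C\theta^4\sum b_i^2$. Also $m(h)-m(0)-\Sigma_0h$ and $h-\beta$ are $O(\theta^2)$ in $\ell^\infty$, and hence so is $Y$. Therefore Lemma 2.2 applies to $Y$ with $M=C\theta^2$.

The final values $\beta_i$ are independent and symmetric, with $\mathbb E|\beta_i|=c\theta$ by scaling. Using $\mathbb E\mu_h=\mu$, and Jensen's inequality twice, we get
$$\|S_a\|_1\ge\mathbb E\Big\|\sum_ia_i(m(h)_i-\sigma)\Big\|\ge c\theta\|R_{\Sigma_0a}\|_1-C\theta^2\|R_a\|_1 .$$
Finally, $R_a=\sum_j(\Sigma_0a)_j(\Sigma_0^{-1}\varepsilon)_j$. So (2.1) and Lemma 2.2 give $\|R_a\|_1\le Cc_f^{-2}\|R_{\Sigma_0a}\|_1$. Take for $\theta$ a small multiple of $c_f^2$. ∎

**Corollary 2.3.** *Assume that $f$ is not an indicator function, and let $(a_n)_{n\ge0}$ be a sequence in a Banach space. Then $\sum a_n(\xi_n-\sigma)$ converges almost surely if and only if it converges in probability, and if and only if $\sum a_n\varepsilon_n$ converges almost surely.*

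*Proof.* By Theorem 2.1 and the Paley–Zygmund inequality, convergence in probability implies convergence in $L^1$. Then the Rademacher series converges in $L^1$, hence almost surely [9].

Conversely, suppose that the Rademacher series converges almost surely, hence in $L^1$. Apply Theorem 2.1 in $\ell^\infty(B)$ to the sequence of partial sums. With Lévy's inequality, it gives
$$\mathbb E\max_{k\le N}\Big\|\sum_{M<n\le k}a_n(\xi_n-\sigma)\Big\|\le C\,\mathbb E\Big\|\sum_{M<n\le N}a_n\varepsilon_n\Big\|,$$
and almost sure convergence follows. ∎

In particular, for these symbols the Marcus–Pisier criterion [14] decides the almost sure uniform convergence of $\sum a_n(\xi_n-\sigma)e^{2\pi int}$.

## 3. Khintchine–Kahane inequality for all symbols

**Theorem 3.1.** *For every Borel $f:\mathbb T\to[0,1]$ with $0<\sigma<1$, there is a constant $C_f$ such that*
$$\|S_a\|_p\le C_f\,p\,\|S_a\|_1$$
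*for every Banach space $B$, every finitely supported $a:\mathbb Z\to B$ and every $p\ge1$.*

### 3.1. Reduction to two propositions

Let $V$ be a finite set and $P$ an orthogonal projection on $\mathbb C^V$. For the determinantal process with kernel $P$, write $S_a=\sum_xa(x)(\xi_x-P(x,x))$. Call a positive measure $\pi$ on $V\times V$ *subordinate* if it has mass at most $1$ and
$$\pi\{(x,y):|g(x)-g(y)|>4u\}\le16\,\mathbb P(|S_g|>u)\qquad\text{for all }g:V\to\mathbb R,\ u>0.\tag{3.1}$$

**Proposition 3.2.** *Let $a:V\to B$ satisfy $\mathbb P(\|S_a\|>1)\le10^{-8}$. There is a subordinate measure $\pi$ with the following property. If*
$$\pi\{\|a(x)-a(y)\|>t\}\le C_0e^{-t/C_0}\quad\text{for all }t\ge0,$$
*then $\mathbb Ee^{\lambda\|S_a\|}\le2$ for some $\lambda>0$ depending only on $C_0$.*

In a *cyclic model*, $V=\mathbb Z/N\mathbb Z$, and the dual group $N^{-1}\mathbb Z/\mathbb Z$ carries its uniform probability measure $dt$. The kernel is $P(x,y)=\int_Ee^{-2\pi i(x-y)t}dt$ for a subset $E$ of the dual group. We let $\psi(t)$ be the measure of $E\setminus(E+t)$. This function is even and subadditive. We assume that
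$$\psi(t)\ge c_0|t|,\tag{3.2}$$
where $|t|$ is the distance to $\mathbb Z$.

**Proposition 3.3.** *In a cyclic model satisfying (3.2), let $\pi$ be subordinate and let $\|S_a\|_2\le1$. Then*
$$\pi\{\|a(x)-a(y)\|>t\}\le Ce^{-ct^2}\quad\text{for all }t\ge0,$$
*where $c,C>0$ depend only on $c_0$.*

*Proof of Theorem 3.1.* By Theorem 2.1 we may assume that $f=\mathbb 1_E$.

The function $\psi$ in (1.2) is continuous. Its zeros are the periods of $f$, which form a finite group, say of order $q$. So $f(t)=f_1(qt)$, where $f_1$ has no nonzero period. The residue classes modulo $q$ carry independent copies of the process with symbol $f_1$. By Jensen's inequality, each of the $q$ corresponding parts of $S_a$ has $L^1$-norm at most $\|S_a\|_1$. We may therefore assume that $q=1$.

Choose $E_N\subset N^{-1}\mathbb Z/\mathbb Z$ so that $E_N+[0,1/N)$ converges to $E$ in measure. Then $\psi_N-\psi\to0$ uniformly. So there is $c_1>0$ such that $\psi_N(t)\ge c_1$ for all $|t|\ge1/4$ and all large $N$. If $0<|t|<1/4$, take $k=\lceil1/(4|t|)\rceil$. Subadditivity gives $\psi_N(t)\ge\psi_N(kt)/k\ge2c_1|t|$. Thus (3.2) holds uniformly in $N$.

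In these cyclic models, normalize $a$ so that $\|S_a\|_2=10^{-4}$. Propositions 3.2 and 3.3 yield $\|S_a\|_p\le C_fp\|S_a\|_2$. The kernels converge pointwise, hence so do the finite-dimensional distributions, and the inequality passes to $\mathbb Z$. We conclude by Hölder's inequality $\|S_a\|_2\le\|S_a\|_1^{1/3}\|S_a\|_4^{2/3}$. ∎

### 3.2. Some remarks

By the Paley–Zygmund inequality, Theorem 3.1 has the following consequence for every symbol. A series $\sum a_n(\xi_n-\sigma)$ that converges in probability converges in every $L^p$ with $p<\infty$, and the norm of its sum has a finite exponential moment.

We do not know whether $p$ can be replaced by $\sqrt p$ for the sine process. For general symbols it cannot.

**Proposition 3.4.** *There are an indicator symbol, real sequences $a^{(k)}$ and exponents $p_k\to\infty$ such that $\|S_{a^{(k)}}\|_{p_k}\ge c\,p_k(\log p_k)^{-2}\|S_{a^{(k)}}\|_2>0$.*

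*Proof.* Choose integers with $L_1=4$ and $\log L_k\ge L_1+\dots+L_{k-1}$. Let $E=\bigcup_kE_k$, where $E_k=L_k^{-1}\mathbb Z+[0,L_k^{-2}]$. Then $\sigma\le1/2$. Fix $k\ge2$, and put $L=L_k$, $a=\mathbb 1_{[1,L]}$ and $p=L\log L$.

The Toeplitz matrix of order $L$ of $\mathbb 1_{E_k}$ is $L^{-1}\mathrm{Id}$, and that of $\mathbb 1_E$ dominates it. So $\mathbb P(\xi_1=\dots=\xi_L=1)\ge L^{-L}$, whence $\|S_a\|_p\ge L/(2e)$. On the other hand $\psi(t)\le|t|\log L+2/L$, so (1.2) gives $\|S_a\|_2\le C\log L$. ∎

## 4. Rotating two copies of the process

In this section we prove Proposition 3.2. Let $(e_I)_{I\subset V}$ be the standard orthonormal basis of the exterior algebra $\bigwedge\mathbb C^V$. Let $(v_i)$ be an orthonormal basis of $\mathbb C^V$ whose first $n$ vectors span the range of $P$, and put $\Phi=v_1\wedge\dots\wedge v_n$. The process takes the value $I$ with probability $|\langle\Phi,e_I\rangle|^2$; see [11]. We write $S_a(I)$ for the corresponding value of $S_a$.

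Identify $\bigwedge\mathbb C^V\otimes\bigwedge\mathbb C^V$ with $\bigwedge(\mathbb C^V\oplus\mathbb C^V)$. Let $U$ be the unitary operator induced on it by
$$(v,v')\mapsto2^{-1/2}(v-v',\,v+v').$$
In any orthonormal basis of $\mathbb C^V$, it acts on wedge products as follows. A basis vector present in both copies remains in both. A basis vector present in only one copy stays there with amplitude $2^{-1/2}$, and changes copy with amplitude $\pm2^{-1/2}$.

Let $c_x^*\alpha=e_x\wedge\alpha$, with adjoint $c_x$. For vectors $\alpha,\beta,\gamma$ and a matrix $G$ on $V\times V$, define
$$T(\alpha,\beta,\gamma)=\big(\mathrm{Id}\otimes\langle\cdot,\gamma\rangle\big)U(\alpha\otimes\beta),\qquad W_{\alpha,\beta,\gamma}G=\sum_{x,y}G(x,y)\,T(c_x^*\alpha,c_y\beta,\gamma).$$
We abbreviate $W_\alpha=W_{\alpha,\alpha,\alpha}$, and we give matrices the Hilbert–Schmidt norm. The maps $z\mapsto\sum z_xc_x^*\alpha$ and $z\mapsto\sum z_xc_x\alpha$ have norm at most $\|\alpha\|$. Hence
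$$\|T(\alpha,\beta,\gamma)\|\le\|\alpha\|\|\beta\|\|\gamma\|,\qquad\|W_{\alpha,\beta,\gamma}\|_{\rm op}\le\|\alpha\|\|\beta\|\|\gamma\|.\tag{4.1}$$

Say that a vector has *radius* at most $r$ if it is supported on $\{I:\|S_a(I)\|\le r\}$. Say that a matrix has radius at most $r$ if it is supported on $\{\|a(x)-a(y)\|\le r\}$. Since $U$ preserves the total occupation of each site, we have the following rule.

**(R)** The radius of $T(\alpha,\beta,\gamma)$ is at most the sum $r$ of the radii of $\alpha,\beta,\gamma$. Both $W_{\alpha,\beta,\gamma}$ and its adjoint increase radii by at most $r$.

From now on $\alpha,\beta,\gamma\in\bigwedge^n\mathbb C^V$. Let $\Pi_k$ be the orthogonal projection of this space onto the span of the wedge products $v_I$ that contain exactly $k$ indices larger than $n$.

**Lemma 4.1.** *We have $T(\Phi,\Phi,\gamma)=\langle\Phi,\gamma\rangle\Phi$ and*
$$T(\alpha,\Phi,\Phi)=T(\Phi,\alpha,\Phi)=\sum_k2^{-k}\Pi_k\alpha,\qquad4W_\Phi W_\Phi^*=\Pi_1 .$$

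*Proof.* Work in the basis $(v_i)$. The first identity holds because $U(\Phi\otimes\Phi)=\Phi\otimes\Phi$.

If $v_I$ is in the range of $\Pi_k$, then $2k$ basis vectors occur in just one of $v_I$ and $\Phi$. For the second factor of $U(v_I\otimes\Phi)$ to be $\Phi$, all of them must stay, which has amplitude $2^{-k}$. In $U(\Phi\otimes v_I)$ all of them must change copy, and this component is $2^{-k}U^2(\Phi\otimes v_I)=2^{-k}v_I\otimes\Phi$.

Finally, the matrices $v_iv_j^*$ form an orthonormal basis. If $j\le n<i$, then $W_\Phi(v_iv_j^*)$ is $\pm\frac12$ times the product obtained from $\Phi$ by replacing $v_j$ with $v_i$. Otherwise it is zero. ∎

*Proof of Proposition 3.2.* Let $\chi$ be the coordinate projection onto $\{I:\|S_a(I)\|>1\}$. Put $\delta=\chi\Phi$, $\phi=\Phi-\delta$ and $\eta=10^{-4}$. Then $\|\delta\|\le\eta$, and $\phi$ has radius at most $1$. Define
$$G=W_\phi^*\delta,\qquad\pi(x,y)=|G(x,y)|^2 .$$

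*The measure $\pi$ is subordinate.* Its mass is at most $\eta^2$. Given $g$ and $u$, restrict $\phi$ and $\delta$ to $\{|S_g|\le u\}$. Each changes by at most $\mathbb P(|S_g|>u)^{1/2}$ in norm. By (4.1), $G$ changes by at most four times this amount. By (R), applied with $g$ in place of $a$, the new matrix is supported on $\{|g(x)-g(y)|\le4u\}$. This proves (3.1).

*An equation for $\delta$.* Consider the real-linear operators
$$L_\alpha\beta=T(\beta,\alpha,\alpha)+T(\alpha,\beta,\alpha)+T(\alpha,\alpha,\beta),\qquad M_\alpha=\chi(L_\alpha-4W_\alpha W_\alpha^*).$$
In $M_\Phi$ the term $k=1$ of Lemma 4.1 cancels:
$$M_\Phi\beta=\chi\sum_{k\ge2}2^{1-k}\Pi_k\beta+\big(2\langle\beta,\Phi\rangle+\langle\Phi,\beta\rangle\big)\delta .$$
So $\|M_\Phi\|_{\rm op}\le\frac12+3\eta$. Then (4.1) gives $\|M_\phi\|_{\rm op}\le\frac12+33\eta$, and by (R), $M_\phi$ increases radii by at most $6$. Expanding $\Phi=T(\Phi,\Phi,\Phi)$ and applying $\chi$, we get
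$$\delta=\chi T(\phi,\phi,\phi)+M_\phi\delta+4\chi W_\phi G+\chi L_\delta\phi+\chi T(\delta,\delta,\delta).\tag{4.2}$$
The first term has radius at most $3$ and norm at most $4\eta$.

*Exponential weights.* For a vector or a matrix $\alpha$, let
$$N_\lambda(\alpha)=\inf\sum_ke^{\lambda r_k}\|\alpha_k\|,$$
the infimum being over finite decompositions $\alpha=\sum\alpha_k$ in which $\alpha_k$ has radius at most $r_k$. As $V$ is finite, this norm is continuous in $\lambda\ge0$, and $N_0$ is the Hilbert norm. By (4.1), (4.2) and (R), the number $z=N_\lambda(\delta)$ satisfies
$$z\le4\eta e^{3\lambda}+\big(\tfrac12+33\eta\big)e^{6\lambda}z+4e^{3\lambda}N_\lambda(G)+3e^\lambda z^2+z^3.\tag{4.3}$$

Assume the tail bound on $\pi$. For every integer $k_0\ge0$ and every $\lambda\geq0$,
$$N_\lambda(G)\le\eta e^{\lambda k_0}+\sum_{k\ge k_0}C_0^{1/2}e^{\lambda(k+1)-k/(2C_0)}.$$
Choose $k_0$ large and then $\lambda_0\le1/100$ small, both depending only on $C_0$, so that $N_\lambda(G)\le2\eta$ for $\lambda\le\lambda_0$.

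For such $\lambda$, the right side of (4.3) at $z=0.01$ is less than $0.007$. So $z\ne0.01$ on $[0,\lambda_0]$. Since $z\le\eta$ at $\lambda=0$, continuity gives $z<0.01$ at $\lambda_0$. Therefore
$$\big(\mathbb Ee^{2\lambda_0\|S_a\|}\big)^{1/2}\le N_{\lambda_0}(\Phi)\le e^{\lambda_0}+0.01<\sqrt2 .\qquad∎$$

## 5. The size of the jumps

In this section we prove Proposition 3.3. All constants depend only on $c_0$, and nonnegative functions on $V$ are identified with measures. Put $w(x)=|P(x,0)|^2$. For a real function $b$, put $\partial b(x,y)=b(x)-b(y)$ and
$$\Gamma(b)(x)=\sum_yw(x-y)\,\partial b(x,y)^2,\qquad\mathcal E(b)=\|b\|_{\mathcal E}^2=\tfrac12\sum_x\Gamma(b)(x)=\mathbb ES_b^2 .$$
The associated bilinear form is $\mathcal E(b,b')=\sum b'\Delta b$. Here $\Delta b(x)=\sum_yw(x-y)\partial b(x,y)$ is the operator with Fourier multiplier $\psi$.

### 5.1. Scales

Let $p_s(x)=\int e^{-s\psi(t)}e^{2\pi ixt}dt$ be the kernel of $e^{-s\Delta}$. It is a probability measure, maximal at $0$. By (3.2),
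$$\frac1N\le p_s(0)\le\frac1N+\frac Cs,\qquad\int\psi e^{-s\psi}dt\le\frac C{s^2}.\tag{5.1}$$
For integers $j\ge0$ define $\tau_j$ by $\int_0^{\tau_j}p_s(0)\,ds=j$. Put
$$|x|_\psi=\max_{t\ne0}\frac{|1-e^{2\pi ixt}|}{\psi(t)},\qquad\ell(x)=\min\{j:|x|_\psi\le\tau_j\},\qquad J=\max_x\ell(x).$$
Since $|x|_\psi\le CN$ and $\tau_{j+1}-\tau_j\le N$, we have $\tau_J\le CN$. Consequently
$$p_s(0)\le C/s\quad(s\le2\tau_J),\qquad\tau_{j+1}\ge e^c\tau_j\quad(j<J).\tag{5.2}$$
All scales below lie in $\{0,\dots,J\}$. We write
$$q_j=p_{\tau_j},\qquad A_jb=q_j*b,\qquad\omega_{k,j}=\int_{\tau_k}^{\tau_j}p_s\,ds\quad(k\le j).$$
Thus $q_0$ is the Dirac mass at $0$, $\Delta\omega_{k,j}=q_k-q_j$, and $\mathcal E(\omega_{k,j})\le\omega_{k,j}(0)=j-k$.

**Lemma 5.1.** *There is an integer $C_1$ such that the following hold.*

(a) $\ell(x+y)\le\max(\ell(x),\ell(y))+C_1$.

(b) $\omega_{k,j}(x)=(j-\max(k,\ell(x)))_++O(1)$, *and* $\omega_{k,j}(x)\le C\tau_j/|x|_\psi$.

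(c) *For $j\ge1$, $w\{\ell\ge j+C_1\}\le C/\tau_j$ and $p_s\{\ell\ge j+C_1\}\le Cs/\tau_j$.*

(d) $|A_jb-A_kb|\le\sqrt{j-k}\,\|b\|_{\mathcal E}$ *and* $\sum_x(b-A_jb)^2\le\tau_j\mathcal E(b)$. *If $\ell(x-y)\le j$, then $|A_jb(x)-A_jb(y)|\le C\|b\|_{\mathcal E}$.*

*Proof.* (a) This follows from (5.2) and the subadditivity of $|\cdot|_\psi$.

(b) Since $|\psi(t+u)-\psi(t)|\le\psi(u)$,
$$|1-e^{2\pi ixu}|\,p_s(x)\le\int|e^{-s\psi(t)}-e^{-s\psi(t+u)}|\,dt\le2s\,\psi(u)\,p_s(0).$$
So $p_s(x)\le C/|x|_\psi$ for $s\le\tau_J$. By (5.1) we also have $p_s(0)-p_s(x)\le C|x|_\psi/s^2$. Integrate the first bound over $s\le|x|_\psi$ and the second over $s\ge|x|_\psi$. This gives the first assertion, and the first bound alone gives the second.

(c) We may assume $j+C_1\le J$. Put $\omega=\omega_{j,j+C_1}$. The function $\omega(0)-\omega$ is nonnegative. By (b), it is at least $1$ on $\{\ell\ge j+C_1\}$ if $C_1$ is large. Its integral against $w$ is $\Delta\omega(0)\le q_j(0)$, and its integral against $p_s$ is at most $s\max\Delta\omega\le sq_j(0)$. Now use (5.2).

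(d) The first bound follows from $A_kb(0)-A_jb(0)=\mathcal E(b,\omega_{k,j})$, and the second from $(1-e^{-\tau\psi})^2\le\tau\psi$. For the third, the Cauchy–Schwarz inequality on the Fourier side bounds the square of the difference by $\mathcal E(b)\,\tau_j^2\int\psi e^{-2\tau_j\psi}dt$. Apply (5.1). ∎

### 5.2. Inequalities of John–Nirenberg type

For an interval $I$, let $g^I$ be the truncation of $g$ to $I$, that is, $g$ composed with the nearest point projection onto $I$. Call $g$ *tame* if $\mathcal E(g^I)\le|I|$ for all intervals of length $|I|\ge1$. Define a seminorm by
$$[g]=\inf\Big\{\sum_i\lambda_i:\ |\partial g|\le\sum_i\lambda_i|\partial g_i|,\ \lambda_i\ge0,\ g_i\text{ tame}\Big\}.$$
It satisfies $[g]\le\|g\|_{\mathcal E}$, and it does not increase under composition with a $1$-Lipschitz function.

Let $\mathcal E'$ be a form of the same type as $\mathcal E$, with nonnegative weights, such that $\mathcal E\le M\mathcal E'$. Suppose that $\mathcal E'(g,b)=\nu(b)-\nu'(b)$ for all $b$, where $\nu,\nu'$ are probability measures. Then $\mathcal E'(g^I)\le\mathcal E'(g,g^I)\le|I|$. Hence
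$$\mathcal E(g^I)\le M|I|\ \text{ for all }I,\qquad[g]\le M.\tag{5.3}$$
In particular $[\omega_{k,j}]\le1$.

**Lemma 5.2.** *Assume $[g]\le1$.*

(a) *If $\nu=q_j$ or $\nu=\Gamma(\omega_{j,j+1})$, then $\sum_y\nu(y)e^{c|g(y)-A_jg(0)|}\le C$.*

(b) *$|A_{j+1}g-A_jg|\le C$. If $\ell(x-y)\le j$, then $|A_jg(x)-A_jg(y)|\le C$.*

(c) *$\sum_{x,y}w(x-y)\,e^{c|\partial g|}\,(\partial b)^2\le C\mathcal E(b)$ for every $b$.*

(d) *If $[g]\le c$, then $\|e^gPe^{-g}-P\|_{\rm op}\le C[g]$.*

*Proof.* (a) and (b). Say that a measure $\nu$ is *localized at scale $j$* if
$$\nu(V)\le C,\qquad\tau_j\max\nu\le C,\qquad\nu\{\ell\ge j+k\}\le Ce^{-ck}\quad(k\ge1).$$
By (5.2) and Lemma 5.1, this holds for $q_j$, for $q_{j+1}$, and for $q_j(\cdot-y)$ when $\ell(y)\le j$.

It also holds for $\Gamma(\omega)$, where $\omega=\omega_{j,j+1}$. The mass is at most $2$. For $j\ge1$ we have $\omega=p_{\tau_j/2}*\omega'$, where $\omega'=\int_{\tau_j/2}^{\tau_{j+1}-\tau_j/2}p_s\,ds$ has $\mathcal E(\omega')\le C$. So $\Gamma(\omega)\le p_{\tau_j/2}*\Gamma(\omega')\le C/\tau_j$. For the tail, let $k$ be large. By Lemma 5.1(b), $\omega\le\epsilon:=Ce^{-ck}$ on $\{\ell\ge j+k/2\}$. The part $\min(\omega,\epsilon)$ has energy at most $\epsilon$ by (5.3). By Lemma 5.1(a) and (c), the part $(\omega-\epsilon)_+$ contributes at most
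$$\sum_y\omega(y)^2\cdot w\{\ell\ge j+k-C_1\}\le\tau_{j+1}\,w\{\ell\ge j+k-C_1\}\le Ce^{-ck}.$$

Now let $\nu$ be localized at scale $j$, let $\mathcal E(b)\le1$ and let $k\ge1$. The set $\{|b-A_{(j-k)_+}b|>1\}$ has at most $\tau_{(j-k)_+}$ points, so its $\nu$-measure is at most $Ce^{-ck}$. Suppose $y$ lies outside this set and $\ell(y)\le j+k$. Passing through the scale $\min(j+k,J)$, Lemma 5.1(d) gives $|b(y)-A_jb(0)|\le C\sqrt k$. Therefore
$$\nu\{|b-A_jb(0)|>u\|b\|_{\mathcal E}\}\le Ce^{-cu^2}\quad\text{for all }b\text{ and }u>0.\tag{5.4}$$

Let $g$ be tame, with median $\mu$ under $q_j$. Put $b=g^{[\mu,\mu+k]}$, so that $\|b\|_{\mathcal E}\le\sqrt k$. Applying (5.4) to $q_j$ gives $A_jb(0)\le\mu+C\sqrt k$. Applying it to $\nu$ then gives $\nu\{g\ge\mu+k\}\le Ce^{-ck}$. The lower tail is similar. Hence
$$\sum_{y,z}\nu(y)\,q_j(z)\,e^{c|\partial g(y,z)|}\le C.$$
The left side is convex and increasing in $|\partial g|$, so the bound extends to $[g]\le1$. Jensen's inequality gives (a) and (b).

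(c) Fix an integer $k\ge C_1$. For $n\in V$ put $j(n)=(\ell(n)-k)_+$ and
$$F_n=\{y:|g(y+n)-g(y)|>C_2k\}.$$
By (b), $|A_{j(n)}g(x+n)-A_{j(n)}g(x)|\le Ck$ for every $x$. So by (a) and translation invariance, $A_{j(n)}\mathbb 1_{F_n}\le Ce^{-k}$ everywhere, provided $C_2$ is large.

Split $b_n=b(\cdot+n)-b$ into $A_{j(n)}b_n$ and the remainder. Since $(A_{j(n)}b_n)^2\le A_{j(n)}(b_n^2)$, we get
$$\sum_{F_n}b_n^2\le Ce^{-k}\sum_Vb_n^2+8\sum_V(b-A_{j(n)}b)^2 .$$
Multiply by $w(n)$ and sum over $n$. The first term gives $Ce^{-k}\mathcal E(b)$. The second gives a quadratic form in $b$. By Lemma 5.1(c) and (5.2), its Fourier multiplier is at most
$$8\sum_{j\ge1}w\{\ell=j+k\}\min(1,\tau_j\psi)^2\le Ce^{-ck}\sum_{j\ge1}\tau_j^{-1}\min(1,\tau_j\psi)^2\le Ce^{-ck}\psi .$$
So the pairs with $|\partial g|>C_2k$ carry at most $Ce^{-ck}$ of the energy of $b$. Summing over $k$ proves (c).

(d) First let $g$ be tame, and let $c'$ be small. Cut the nonnegative matrix $|P(x,y)|(e^{c'|\partial g|}-1)$ into blocks along the sets $\{u\le g<u+1\}$, $u\in\mathbb Z$. Consider the block $(u,u')$ with $|u-u'|=k$. On it we have $|\partial g|\ge k-1$ and $\partial g=\partial g^I$ for an interval $I$ of length $k+1$. By (c) with $b=g^I$, its squared Hilbert–Schmidt norm is at most $C(k+1)e^{(2c'-c)k}$. By Schur's test, the whole matrix has bounded operator norm.

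In general, if $|\partial g|\le\sum\lambda_i|\partial g_i|$ with $\sum\lambda_i\le c'$, convexity gives
$$|e^{\partial g}-1|\le\sum_i\frac{\lambda_i}{c'}\big(e^{c'|\partial g_i|}-1\big).$$
This proves (d). ∎

By (b), $[\cdot]$ is a norm on the space of functions modulo constants.

### 5.3. Tilted processes

Put $\Lambda(H)=\log\mathbb Ee^{S_H}\ge0$. The density $e^{S_H-\Lambda(H)}$ turns our process into the determinantal process of the orthogonal projection $P_H$ onto $e^{H/2}\operatorname{ran}P$. Define $\Gamma_H$ and $\mathcal E_H$ like $\Gamma$ and $\mathcal E$, with the weights $w_H(x,y)=|P_H(x,y)|^2$. Then $\mathcal E_H$ is the Hessian of $\Lambda$ at $H$.

**Lemma 5.3.** *There is $\kappa>0$ such that the following hold when $[H]\le\kappa$.*

(a) *If $[g]\le\kappa$, then $\sum_xe^{g(x)}\Gamma_H(b)(x)\le C\sum_{x,y}w(x-y)\,e^{g(x)+|\partial H|}(\partial b)^2$.*

(b) $c\,\mathcal E\le\mathcal E_H\le C\mathcal E$.

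(c) *If $[g]\le1$, then $\sum_xe^{c|g(x)-A_jg(0)|}\,\Gamma_H(\omega_{j,j+1})(x)\le C$.*

*Proof.* The idempotent $D=e^{H/2}Pe^{-H/2}$ has the same range as $P_H$. Put $Q_H=1-P_H$. Then $P_H(1+D-D^*)=D$ (the Kerzman–Stein formula). The commutators with the multiplication by $b$ satisfy
$$[b,P_H]=Q_H[b,D]P_H+P_H[b,D^*]Q_H .$$
By Lemma 5.2(d), the conjugates of $D$ and $D^*$ by $e^{g/2}$ are within $C\kappa$ of $P$. For small $\kappa$, a Neumann series gives $\|e^{g/2}P_He^{-g/2}\|_{\rm op}\le C$. Hence
$$\|e^{g/2}[b,P_H]\|_{HS}\le C\|e^{g/2}[b,D]\|_{HS}+C\|e^{g/2}[b,D^*]\|_{HS},$$
which is (a).

Taking $g=0$ and using Lemma 5.2(c), we obtain the upper bound in (b), as well as $\|[b,D]\|_{HS}\le C\|b\|_{\mathcal E}$. For the lower bound, note that $(1-D)bD=(1-D)Q_HbP_HD$ and $\|Q_HbP_H\|_{HS}^2=\mathcal E_H(b)$. Therefore
$$\mathcal E(b)=\operatorname{tr}\big(Db(1-D)b\big)=\operatorname{tr}\big([D,b](1-D)bD\big)\le C\|b\|_{\mathcal E}\,\mathcal E_H(b)^{1/2}.$$

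For (c), apply (a) to $c|g-A_jg(0)|$ and $b=\omega_{j,j+1}$. Separate the two exponential factors by the Cauchy–Schwarz inequality, and use Lemma 5.2(a) and (c). ∎

### 5.4. Nonlinear Green functions

The next lemma gives a tilt that adds the mass $\gamma$ at the origin and removes it according to $q_j$. Up to a bounded error, this tilt is a function of $\ell$.

**Lemma 5.4.** *There is $\gamma_0>0$ with the following property. For $0<\gamma\le\gamma_0$ and $j\le J$, there is $h:V\to\mathbb R$ such that*
$$\nabla\Lambda(\gamma h)=\gamma(q_0-q_j),\qquad\mathcal E(h^I)\le C|I|\ \text{ for all }I,\qquad|h(y)-A_{\min(\ell(y),j)}h(0)|\le C.$$

*Proof.* Suppose that $H=\gamma h$ solves the equation and $[H]\le\kappa$. Put $\overline{\mathcal E}=\int_0^1\mathcal E_{sH}\,ds$, and define $\overline\Gamma$ likewise. Then
$$\overline{\mathcal E}(h,b)=b(0)-A_jb(0)\quad\text{for all }b.\tag{5.5}$$
By Lemma 5.3(b) and (5.3), we get $\mathcal E(h^I)\le C|I|$ and $[H]\le C\gamma$. Choose $\gamma_0$ with $C\gamma_0<\kappa$.

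Consider the set of $\gamma\in[0,\gamma_0]$ for which the equation has a solution with $[H]\le\kappa$. It contains $0$, and it is closed by compactness modulo constants. It is open by the inverse function theorem and the bound just proved. So it is the whole interval.

It remains to prove the pointwise estimate. Fix $m\le j$ and put
$$\rho=\omega_{0,m}+(j-m-\omega_{m,j}).$$
Both summands are nonnegative. We have $A_k\omega_{0,m}(0)\ge m-k$. For $k\le j$ we also have $A_k\omega_{m,j}(0)\le\int_{\tau_k}^{2\tau_j}p_s(0)ds\le j-k+C$. Thus $A_k\rho(0)\ge|k-m|-C$.

With either choice of sign, let
$$v=\pm(h-A_mh(0))-C_3\rho .$$
By Lemma 5.2(b), we can fix $C_3$ so that $A_kv(0)\le C-|k-m|$ for all $k\le j$. Also $[v]\le C$. Put $\nu_k=q_k+\overline\Gamma(\omega_{k,k+1})$ for $k<j$, and $\nu_j=q_j$. Lemmas 5.2(a) and 5.3(c) give
$$\nu_k\{v>u\}\le Ce^{-c(u+|k-m|)}\qquad(u\ge0).\tag{5.6}$$

Let $v_u=(v-u)_+$, with $u$ so large that $q_k\{v>u\}\le1/2$ for all $k\le j$. The same two lemmas apply to $v_u$, because $[v_u]\le\|v_u\|_{\mathcal E}$. They give first $A_kv_u(0)\le C\|v_u\|_{\mathcal E}$, and then
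$$\nu_k(v_u^8)\le C\|v_u\|_{\mathcal E}^8.\tag{5.7}$$
Now test (5.5) against $v_u$. Up to a constant, $\rho$ is a sum of the functions $\pm\omega_{k,k+1}$. So
$$c\,\mathcal E(v_u)\le\overline{\mathcal E}(v,v_u)\le v_u(0)+A_jv_u(0)+C_3\sum_{k<j}|\overline{\mathcal E}(\omega_{k,k+1},v_u)|.$$
Only pairs that meet $\{v>u\}$ contribute to the last sum. By the Cauchy–Schwarz inequality and (5.7),
$$\|v_u\|_{\mathcal E}\le C\sum_{k\le j}\nu_k\{v>u\}^{1/2}.\tag{5.8}$$

By (5.6) and (5.8), $\|v_u\|_{\mathcal E}\le Ce^{-cu}$. Next apply (5.8) at the level $u+\epsilon$. Bound one factor $\nu_k\{v>u+\epsilon\}^{1/4}$ by (5.6), and the other by (5.7) and Markov's inequality. This gives
$$\|v_{u+\epsilon}\|_{\mathcal E}\le C\epsilon^{-2}\|v_u\|_{\mathcal E}^2 .$$
Start at a sufficiently large constant $u$ and take successively $\epsilon=1,\frac12,\frac14,\dots$. The resulting norms satisfy $y_{i+1}\le C4^iy_i^2$ and $y_0\le1/(4C)$, so $y_i\le4^{-i}y_0$. Hence $v_{u+2}$ is constant, and therefore zero.

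We have shown that $|h-A_mh(0)|\le C+C_3\rho$. If $\min(\ell(y),j)=m$, then $\rho(y)\le C$ by Lemma 5.1(b). This completes the proof. ∎

For $x\in V$, let $F_{x,j}=\exp(S_H-\Lambda(H))$, where $H=\gamma h(\cdot-x)$ and $h$ is given by Lemma 5.4. Then
$$\mathbb E(F_{x,j}S_a)=\gamma\big(a(x)-A_ja(x)\big).\tag{5.9}$$

**Lemma 5.5.** *Let $\gamma$ be sufficiently small, let $j\le j'$, and put $M=(j-\ell(x-x'))_+$. Then*
$$\mathbb E(F_{x,j}F_{x',j'})\le e^{C\gamma^2(1+M)}.$$

*Proof.* Let $h,h'$ be the two translated Green functions, and let $d=\ell(x-x')$. We use the pointwise estimate of Lemma 5.4 together with Lemma 5.2(b).

If $\ell(y-x)\ge d-C_1$, then $|h(y)-A_jh(x)|\le C(1+M)$. Otherwise Lemma 5.1(a) gives $|\ell(y-x')-d|\le C_1$, and so $|h'(y)-A_{\min(d,j')}h'(x')|\le C$. Hence there are truncations $h_0$ of $h$ and $h_0'$ of $h'$, to intervals of length at most $C(1+M)$, such that $h_1=h-h_0$ and $h_1'=h'-h_0'$ have disjoint supports.

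Put $\Lambda_\gamma=\Lambda(\gamma\,\cdot)$ and $H_{s,t}=\gamma(h_0+h_0'+sh_1+th_1')$. For small $\gamma$, all these tilts satisfy $[H_{s,t}]\le\kappa$, as do the other tilts used below. We have
$$\Lambda_\gamma(h+h')=\Lambda_\gamma(h+h_0')+\Lambda_\gamma(h'+h_0)-\Lambda_\gamma(h_0+h_0')+\gamma^2\!\int_0^1\!\!\int_0^1\mathcal E_{H_{s,t}}(h_1,h_1')\,ds\,dt.$$
The third term on the right is nonpositive. By Taylor's formula and Lemma 5.3(b),
$$\Lambda_\gamma(h+h_0')-\Lambda_\gamma(h)\le\gamma^2\big(h_0'(x)-A_jh_0'(x)\big)+C\gamma^2\mathcal E(h_0')\le C\gamma^2(1+M).$$
The same bound holds for $\Lambda_\gamma(h'+h_0)-\Lambda_\gamma(h')$.

It remains to bound $\mathcal E_H(h_1,h_1')$ by a constant, for $H=H_{s,t}$. As the supports are disjoint,
$$|\mathcal E_H(h_1,h_1')|\le\sum_{y,z:\ h_1(z)=0}w_H(y,z)\,h_1(y)^2+\sum_{y,z:\ h_1'(z)=0}w_H(y,z)\,h_1'(y)^2 .$$
Put $b=\min(|h_1|,1)$. Up to a constant, $b$ is a difference of two truncations of $h$ to unit intervals, so $\mathcal E(b)\le C$. For a small constant $c'$, the first sum is at most $C\sum_ye^{c'|h_1(y)|}\Gamma_H(b)(y)$. Apply Lemma 5.3(a), and note that $|h_1(y)|\le1+|\partial h_1(y,z)|$ whenever $\partial b(y,z)\ne0$. Lemma 5.2(c) then bounds the first sum by $C\mathcal E(b)\le C$. The second sum is treated in the same way. ∎

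### 5.5. Proof of Proposition 3.3

We may assume that $t$ is large. Let $\mathcal P$ be the set of pairs with $\|a(x)-a(y)\|>t$, and let $\theta=\pi(\mathcal P)>0$.

For $\varphi\in B^*$ of norm one we have $\mathcal E(\varphi\circ a)\le\|S_a\|_2^2\le1$. So Lemma 5.1(d) gives $\|A_ja(x)-A_ja(y)\|\le C$ for $j=\ell(x-y)$. Hence we can name the two points of each $e\in\mathcal P$ as $x_e$ and $y_e$ in such a way that
$$\|a(x_e)-A_{j_e}a(x_e)\|>t/3,\qquad j_e=\ell(x_e-y_e).$$
Put $F=\sum_{e\in\mathcal P}\pi(e)F_{x_e,j_e}$. By (5.9), $\mathbb E(F\|S_a\|)\ge\gamma t\theta/3$. The Cauchy–Schwarz inequality and Lemma 5.5 give
$$\Big(\frac{\gamma t\theta}3\Big)^2\le\mathbb EF^2\le2\sum_{e\in\mathcal P}\pi(e)\sum_{e'\in\mathcal P:\ j_{e'}\ge j_e}\pi(e')\,e^{C\gamma^2(1+M(e,e'))},\tag{5.10}$$
where $M(e,e')=(j_e-\ell(x_e-x_{e'}))_+$.

Fix $e$ and a large integer $k\le j_e$, and put $g=\omega_{j_e-k,\,j_e}(\cdot-x_e)$. Suppose that $j_{e'}\ge j_e$ and $M(e,e')\ge k$. Then $\ell(x_{e'}-x_e)\le j_e-k$, and Lemma 5.1(a) gives $\ell(y_{e'}-x_e)\ge j_e-C_1$. By Lemma 5.1(b),
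$$g(x_{e'})-g(y_{e'})\ge k-C>k/2.$$
On the other hand, $[g]\le1$ and $\mathcal E(g)\le k$. So $\Lambda(\pm sg)\le Cs^2k$ for $0\le s\le\kappa$, by Lemma 5.3(b), and Chernoff's bound gives $\mathbb P(|S_g|>k/8)\le2e^{-ck}$. Since $\pi$ is subordinate,
$$\pi\{e'\in\mathcal P:\ j_{e'}\ge j_e,\ M(e,e')\ge k\}\le Ce^{-ck}.$$

Thus $M(e,\cdot)$ has a bounded exponential moment on the range of the inner sum in (5.10), a set of mass at most $\theta$. For small $\gamma$, Hölder's inequality bounds the inner sum by $C\theta^{1-C_4\gamma^2}$. Therefore
$$\gamma^2t^2\le C_5\,\theta^{-C_4\gamma^2}.$$
Take $\gamma^2=3C_5/t^2$, which is allowed when $t$ is large. Then $\theta^{C_4\gamma^2}\le1/3$, that is, $\theta\le e^{-ct^2}$. This proves Proposition 3.3, and with it Theorem 3.1. ∎

## 6. Generalization to $\mathbb Z^d$

**Theorem 6.1.** *Let $f:\mathbb T^d\to[0,1]$ have mean in $(0,1)$. Theorem 2.1 holds for the associated process on $\mathbb Z^d$. Theorem 3.1 holds if $f$ is not an indicator function, or if $f$ has only finitely many periods.*

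*Proof.* The estimate (1.1) holds on $\mathbb Z^d$ as well [7], and the proof of Theorem 2.1 does not otherwise depend on the dimension.

Let $f$ be an indicator function with finitely many periods, and let $d\ge2$. The reduction of Section 3.1 leads to models on $(\mathbb Z/N\mathbb Z)^d$ with $\psi(t)\ge c_0|t|$. In these models $\int_{t\ne0}dt/\psi(t)$ is bounded uniformly in $N$. The Cauchy–Schwarz inequality then gives $\|a(x)-a(y)\|\le C\|S_a\|_2$ for all $x,y$. So the tail condition of Proposition 3.2 holds automatically, and we conclude as before. ∎

## References

[1] R. Bardenet, S. Ghosh, H. Simon-Onfroy and H.-S. Tran, *Small coresets via negative dependence: DPPs, linear statistics, and concentration*, arXiv:2411.00611.

[2] W. Bednorz and R. Latała, *On the boundedness of Bernoulli processes*, Ann. of Math. 180 (2014).

[3] J. Bourgain and M. Lewko, *Sidonicity and variants of Kaczmarz's problem*, Ann. Inst. Fourier 67 (2017).

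[4] J. Breuer and M. Duits, *The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles*, Adv. Math. 265 (2014).

[5] L. Coffman, G. Smith and X. Gao, *Measuring non-Gaussian magic in fermions: convolution, entropy, and the violation of Wick's theorem and the matchgate identity*, arXiv:2501.06179.

[6] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. 23 (2013).

[7] A. Fan, S. Fan and Y. Qiu, *Some properties of stationary determinantal point processes on $\mathbb Z$*, arXiv:1710.05352.

[8] X. Fernique, *Intégrabilité des vecteurs gaussiens*, C. R. Acad. Sci. Paris 270 (1970).

[9] J.-P. Kahane, *Some random series of functions*, 2nd ed., Cambridge University Press, 1985.

[10] J.-P. Kahane, *Sur le chaos multiplicatif*, Ann. Sci. Math. Québec 9 (1985).

[11] R. Lyons, *Determinantal probability measures*, Publ. Math. IHÉS 98 (2003).

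[12] R. Lyons and J. Steif, *Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination*, Duke Math. J. 120 (2003).

[13] X. Lyu and K. Bu, *Fermionic Gaussian testing and non-Gaussian measures via convolution*, arXiv:2409.08180.

[14] M. B. Marcus and G. Pisier, *Random Fourier series with applications to harmonic analysis*, Princeton University Press, 1981.

[15] R. Pemantle and Y. Peres, *Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures*, Combin. Probab. Comput. 23 (2014).

[16] M. Talagrand, *Upper and lower bounds for stochastic processes*, Springer, 2014.
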